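\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Jac}{Jac}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\pred}{pred}
\DeclareMathOperator{\Var}{Var}

\title{Four-Wise Independence Is the Threshold for Linear Convex\\
Calibration Dimension of the Multi-Label Jaccard Measure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
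For the per-instance Jaccard score on $s$ labels, an exactly calibrated convex
surrogate needs only $s$ coordinates if the labels are conditionally
independent. Zhang recently showed that it needs $\Theta(2^s)$ if their
dependence is arbitrary. We determine how much independence an exponential
lower bound can withstand. Fix $0<\kappa\le1/10$, and restrict attention to
conditional distributions with $k$-wise independent labels and Bayes score at
least $\kappa$. We prove that the convex calibration dimension is
\[
  2^{\Theta(s)}\quad\text{for }k\le3,
  \qquad\qquad
  \Theta(s)\quad\text{for }k\ge4.
\]
The exponential bound comes from a three-wise independent distribution in which
events of probability $O(1/s)$ make exponentially many reports Bayes-optimal.
Under four-wise independence, we show that an optimal report follows the
ranking of the marginals except on a bounded number of labels. When $k$ exceeds
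an absolute constant, there are no exceptions, the condition on the score can
be dropped, and the dimension lies between $s$ and $2s+1$.

The linear bounds use a jointly convex loss in which one block of coordinates
selects the statistics estimated by the other. Regression on a fixed feature
map cannot achieve them: for every fixed $k$, it requires $2^s-O(s^k)$
features.
\end{abstract}

\section{Introduction}

A multi-label predictor or a binary segmentation model outputs a subset of $s$
labels. Its quality is commonly measured by the Jaccard score, also called
intersection over union (IoU), computed on each instance and then averaged.
The convex calibration dimension \citep{ramaswamy2016} is the least number of
real outputs for which some convex training loss always leads to Bayes-optimal
predictions.

Two extreme cases are understood. If the labels are independent given the
input, it suffices to estimate the $s$ marginals, rank them, and choose a
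cutoff \citep{natarajan2016,dai2023}. If the conditional distribution is
arbitrary, \citet{zhang2026} proved that at least $2^{s-1}$ outputs are
necessary. The labels in that paper's witness are not even pairwise
independent. This leaves open whether the exponential cost is caused by
strong dependence or appears as soon as full independence is given up.

We study the question along the scale of $k$-wise independence. For fixed $k$,
this assumption removes only $O(s^k)$ of the $2^s-1$ parameters of a
distribution, so counting parameters suggests that it should hardly help. That
prediction is correct for feature regression, but fails for general convex
surrogates. We prove three results.

First, an exponential lower bound holds under three-wise independence
(Theorem~\ref{thm:three}). For large $s$, calibration requires $2^{s/64}$
dimensions, even if the Bayes score is promised to be at least $1/10$. Thus the
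obstruction can be invisible in the joint law of any three labels.

Second, this strengthening goes no further. For four-wise independent labels
with Bayes score bounded away from zero, the dimension is $\Theta(s)$
(Theorem~\ref{thm:linear}). The reason is a ranking theorem: an optimal report
can disagree with the order of the marginals on only $O(1)$ labels. We also
show that a constant amount of independence gives the exact ranking rule, with
no condition on the score or the marginals. In that case $2s+1$ dimensions
suffice, and $s$ are necessary.

Third, the saving is unavailable to surrogates that estimate the mean of a
fixed feature map, such as the exact and MinHash constructions of
\citet{zhang2026}. For every fixed $k$, these need $(1-o(1))2^s$ coordinates
to be exactly calibrated (Theorem~\ref{thm:features}). Our surrogate instead
uses its estimate of the marginals to select a short list of reports, and
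estimates the scores on that list within the same convex problem.

\section{Setup and calibration background}

Let $\cY=2^{[s]}$. For an outcome $A\in\cY$ and a report $B\in\cY$, put
$\Jac(A,B)=|A\cap B|/|A\cup B|$, with $\Jac(\varnothing,\varnothing)=1$. The
score column of $B$ is $S_B=(\Jac(A,B))_{A\in\cY}$. We write $A_i$ for the
indicator of $i\in A$, and $B+j$ and $B-i$ for adding and removing one label.
For a distribution $p$ on $\cY$, define
\[
  J_p(B)=\E_p\Jac(A,B),\qquad
  \nu(p)=\max_BJ_p(B),\qquad
  \opt(p)=\{B:J_p(B)=\nu(p)\}.
\]
The Bayes score $\nu(p)$ is always positive. The marginals are
$m_i=m_i(p)=\E_pA_i$. We put $q_i=1-m_i$ and let $\pi_m$ be the product
distribution with marginals $m$. Comparing scores outcome by outcome shows
that, for $B\in\opt(p)$,
\begin{equation}\label{eq:sure}
  m_i=1\ \Longrightarrow\ i\in B,
  \qquad
  m_i=0\ \Longrightarrow\ i\notin B.
\end{equation}

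A $d$-dimensional convex surrogate consists of a convex set
$\mathcal C\subseteq\R^d$, convex functions $\psi_A:\mathcal C\to\R_+$ for
$A\in\cY$, and a link $\pred:\mathcal C\to\cY$. Its conditional regret is
\[
  r_\psi(p,u)=\E_p\psi_A(u)-\inf_{u'\in\mathcal C}\E_p\psi_A(u').
\]
Following \citet[Definition~1]{ramaswamy2016}, it is \emph{calibrated on} a
class $\cP$ of distributions if
\[
  \inf\{r_\psi(p,u):\pred(u)\notin\opt(p)\}>0
  \qquad\text{for every }p\in\cP.
\]

A distribution is \emph{$k$-wise independent} if any $k$ or fewer of the $A_i$
are mutually independent. Equivalently, every polynomial of degree at most $k$
in the $A_i$ has the same mean under $p$ and $\pi_{m(p)}$. Let $\cP_{k,\kappa}$
be the compact set of $k$-wise independent $p$ with $\nu(p)\ge\kappa$. We study
\[
  d_k(s,\kappa)=\min\{d:\text{some $d$-dimensional convex surrogate is
  calibrated on }\cP_{k,\kappa}\}.
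\]
This quantity is nonincreasing in $k$ and $\kappa$. We use two facts from
\citet[Theorem~4.2 and Corollary~4.3]{zhang2026}: the differences $S_B-S_{B'}$
span a space of dimension $2^s-1$, and $d_1(s,0)\le2^s-1$.

Both of our lower bounds for convex surrogates rest on the following
consequence of the Borsuk--Ulam theorem, proved in
Appendix~\ref{app:antipodal}.

\begin{lemma}[Antipodal lower bound]\label{lem:antipodal}
Let $z\mapsto p_z$ be a continuous map from the unit sphere of $\R^n$ to $\cP$.
Suppose that all $p_z$ have the same support and that
$\opt(p_z)\cap\opt(p_{-z})=\varnothing$ for every $z$. Then every convex
surrogate calibrated on $\cP$ has dimension at least $n$.
\end{lemma}

\section{Related work}

\paragraph{Prediction dimension.}
The closest work is that of \citet{zhang2026}, who proves
$2^{s-1}\le d_1(s,0)\le2^s-1$ and obtains polynomial dimension by accepting a
positive regret floor. We keep the floor at zero and restrict the
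distributions. Our witness borrows from that paper the idea of tying many
reports that share a core. General lower bounds were developed by
\citet{ramaswamy2016} and \citet{finocchiaro2021}, and the last step of our
exponential bound is a restricted form of the feasible-subspace bound of the
former. \citet{chornomaz2025} used Borsuk--Ulam arguments to bound the
dimension of convex reductions between learning problems;
Lemma~\ref{lem:antipodal} is in the same spirit. \citet{nueve2024} trade
dimension against the class of admissible distributions for the 0--1 loss.

\paragraph{Ranking rules.}
The optimality of ranking independent labels by their marginals goes back to
\citet{lewis1995} for the $F$-measure. \citet{natarajan2016} treat a family of
metrics that includes Jaccard, and \citet{dai2023} develop calibrated Dice and
IoU segmentation rules on this basis. \citet{wang2026} study relaxing the
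independence assumption in segmentation. We know of no earlier exact ranking
theorem or sharp dimension threshold for the Jaccard score under $k$-wise
independence.

\paragraph{Limited independence.}
Comparing $k$-wise with full independence through low-degree polynomials is a
standard method; see, for example, \citet{bazzi2009}. A well-known threshold
occurs for linear probing, where five-wise independence suffices
\citep{pagh2009} and four-wise independence does not \citep{patrascu2016}.
Like such counterexamples, our witness hides rare large deviations behind
correct low-order moments.

\paragraph{Elicitation.}
\citet{ramaswamy2013} obtain calibrated surrogates for low-rank losses by
least-squares regression on fixed features. Estimating one statistic with a
loss that depends on another is known as conditional elicitation
\citep{emmer2015}. In general it does not yield joint elicitation
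\citep{frongillo2021}. Our construction avoids this obstacle because its first
statistic is needed only approximately.

\section{Bayes-optimal reports under limited independence}
\label{sec:structure}

For a nonempty $C$ and $j\notin C$, let $g^p_j(C)=J_p(C+j)-J_p(C)$ be the gain
from adding $j$. With $I=|A\cap C|$ and $Z=|C|+|A\setminus(C+j)|$,
\begin{equation}\label{eq:gain}
  g^p_j(C)=\E_p\frac{A_j}{Z+1}-\E_p\frac{(1-A_j)I}{Z(Z+1)}.
\end{equation}
We write $g_j(C)$ for the gain under $\pi_{m(p)}$, and put
$M(C)=\E|A\cap C|$ and $\mu(C)=\E|A\cup C|$.

\begin{lemma}[Single-label gains]\label{lem:gains}
Let $c=|C|\ge1$ and $j\notin C$, and suppose that $\E_p|A|\le Hc$. If $p$ is
pairwise independent, then
\begin{equation}\label{eq:first-order}
  J_p(C)=\frac{M(C)}{\mu(C)}+O_H(c^{-1/2}),\qquad
  \mu(C)\,g^p_j(C)=m_j-q_j\frac{M(C)}{\mu(C)}+O_H(c^{-1/2}).
\end{equation}
If $p$ is four-wise independent, then $g^p_j(C)=g_j(C)+O_H(c^{-3})$.
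\end{lemma}

The next lemma describes how two independent labels interact. For distinct
$j,l\notin C$, let $Y=|C|+|A\setminus(C+j+l)|$ and
$h(t)=1/(t(t+1)(t+2))$. With expectations taken under $\pi_m$, define
\begin{equation}\label{eq:z}
  z_1=\E\frac1{Y+2},\quad z_2=\E\frac1{(Y+1)(Y+2)},\quad z_3=\E h(Y),
  \quad x=\frac{z_2}{z_1},\quad y=\frac{z_3}{z_2}.
\end{equation}

\begin{lemma}[Two-label identities]\label{lem:two}
Let $C\ne\varnothing$, $M=M(C)$, and $D_{jl}(C)=g_j(C+l)-g_j(C)$. Let $Y'$ be
an independent copy of $Y$. Under $\pi_m$,
\begin{align}
  D_{jl}(C)&=2Mq_jq_lz_3-(m_jq_l+m_lq_j)z_2,\label{eq:D}\\
  g_j(C)-g_l(C)&=g_j(C+l)-g_l(C+j)
     =(m_j-m_l)\bigl(z_1+(M+1)z_2\bigr),\label{eq:swap}\\
  y-x-xy&=\frac{\E[h(Y)h(Y')(Y-Y')^2]}{2z_1z_2}\ge0,\label{eq:variance}
\end{align}
and consequently
\begin{equation}\label{eq:curvature}
  D_{jl}(C)+x\bigl(q_l\,g_j(C+l)+q_j\,g_l(C+j)\bigr)
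  \ge q_jq_l\,xz_2\,(2My-m_j-m_l).
\end{equation}
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:identities}. For $u\in\R^s$, call
$(i,j)$ an \emph{inversion} of $B$ at $u$ if $i\in B$, $j\notin B$, and
$u_i\le u_j$. Let $W(B,u)$ be the set of labels that occur in some inversion.
Thus $W(B,u)$ is empty exactly when $B$ is obtained by thresholding $u$.

\begin{theorem}[Ranking with boundedly many exceptions]\label{thm:window}
For every $\kappa>0$ there is an integer $w_\kappa$ such that
$|W(B,m(p))|\le w_\kappa$ for all $s$, all $p\in\cP_{4,\kappa}$, and all
$B\in\opt(p)$.
\end{theorem}

\noindent\emph{Proof sketch.}
Let $\mu=\mu(B)$. Flipping a label that occurs in an inversion changes the
score by only $O(\mu^{-3})$. By~\eqref{eq:curvature}, any two such labels
reinforce each other by $\Omega(\mu^{-3})$ under the product distribution.
Flipping $n$ of them in the same direction therefore gains
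$\Omega(n^2\mu^{-3})$ and loses $O(n\mu^{-3})$. Returning to $p$ costs a
further $O(n\mu^{-3})$ by Lemma~\ref{lem:gains}. Optimality of $B$ then bounds
$n$. Appendix~\ref{app:window} contains the full proof.

\begin{theorem}[Exact ranking]\label{thm:ranking}
There is an absolute constant $k_0$ such that $W(B,m(p))=\varnothing$ for all
$s$, all $k_0$-wise independent $p$, and all $B\in\opt(p)$.
\end{theorem}

\noindent
The proof, in Appendix~\ref{app:ranking}, shows that the slack
in~\eqref{eq:variance} dominates the error caused by limited independence.

\section{An exponential lower bound under three-wise independence}

\begin{theorem}[Three-wise independent labels]\label{thm:three}
For all sufficiently large $s$,
\[
  d_3(s,1/10)\ge2^{s/64}.
\]
Hence $d_k(s,\kappa)=2^{\Theta(s)}$ whenever $k\le3$ and $0\le\kappa\le1/10$.
\end{theorem}

\noindent\emph{Proof sketch.}
Take $2n$ core labels with marginal $1/2$ and $60n$ background labels with
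marginal $1/10$. Add $n$ independent optional labels whose marginal lies at the
inclusion threshold. With probability $1-O(1/n)$, the core and background
counts equal their means. The remaining probability is placed on deviations of
order $n$, arranged so that all moments up to order three match those of
independent labels.

One of these rare events removes every core and background label. The Jaccard
denominator is then small, and the event has enough influence to reverse the
interaction between optional labels: they now compete rather than reinforce
each other. As a result, the optimal reports consist of the core and any half
of the optional labels. At least $\binom n{\lfloor n/2\rfloor}$ of their score
columns are linearly independent, and preserving three-wise independence
removes only $O(s^3)$ directions of perturbation. Lemma~\ref{lem:antipodal}
finishes the argument. The construction and full proof are in
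Appendix~\ref{app:three}.

\section{Linear-dimensional exact surrogates}

The results of Section~\ref{sec:structure} leave $O(s)$ candidate reports once
the marginals are known. The marginals do not determine which candidate is
best, and the list itself varies with the distribution. We handle both issues
with one convex loss.

\subsection{A surrogate that selects its own features}

\begin{proposition}[From lists to surrogates]\label{prop:list}
Let $\cP$ be compact. For each $u\in\R^s$, let $\cL(u)$ be a nonempty set of at
most $\ell$ reports. Suppose that $\{u:B\in\cL(u)\}$ is open for every $B$, and
that $\opt(p)\subseteq\cL(m(p))$ for every $p\in\cP$. Then there are a smooth
convex surrogate of dimension $s+\ell$ and a finite constant $c$ such that
\begin{equation}\label{eq:transfer}
  \nu(p)-J_p(\pred(u,v))\le c\sqrt{r_\psi(p,(u,v))}
\end{equation}
for all $p\in\cP$ and all $(u,v)$ in its domain. In particular, it is
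calibrated on $\cP$.
\end{proposition}

\noindent
The surrogate is
\begin{equation}\label{eq:surrogate}
  \psi_A(u,v)=\sum_{i=1}^s(u_i-A_i)^2+\eps\|v-G_A(u)\|^2,
  \qquad
  G_A(u)=\sum_{B\in\cY}\chi_B(u)\Jac(A,B)\,e_B.
\end{equation}
Here $\chi_B$ is a smooth cutoff that vanishes unless $B\in\cL(u)$, and the
vectors $e_B\in\R^\ell$ are in general position. For small $\eps$, the first
term makes the sum jointly convex. At the optimum, $u$ is close enough to the
marginals to select a valid list, and $v$ identifies the best report on it
exactly. See Appendix~\ref{app:list} for the proof.

\begin{theorem}[Linear calibration dimension]\label{thm:linear}
For every $0<\kappa<1$, every $k\ge4$, and every $s$,
\[
  \lfloor(1-\kappa)s\rfloor\le d_k(s,\kappa)\le s+2^{w_\kappa}(s+1).
\]
For every $k\ge k_0$ and every $s$,
\[
  s\le d_k(s,0)\le2s+1.
\]
\end{theorem}

\noindent
Appendix~\ref{app:linear} gives the proof. The lower bounds use only product
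distributions. In particular, the $s$ coordinates used by plug-in rules under
full independence are optimal.

\begin{remark}[Dimension versus computation]
Theorem~\ref{thm:linear} concerns the number of outputs. We do not claim
that~\eqref{eq:surrogate} can be evaluated in polynomial time, or that the
constant in~\eqref{eq:transfer} is polynomial in $s$. We have not optimized
$w_\kappa$ or $k_0$.
\end{remark}

\subsection{Fixed feature maps remain exponential}

\begin{theorem}[Feature-mean lower bound]\label{thm:features}
Let $k\ge1$, $0\le\kappa<1/2$, and $\Phi:\cY\to\R^d$. Suppose that some
function of $\E_p\Phi(A)$ belongs to $\opt(p)$ for every $p\in\cP_{k,\kappa}$.
Then
\[
  d\ge2^s-1-\sum_{j=0}^k\binom sj.
\]
\end{theorem}

\noindent
This is proved in Appendix~\ref{app:features}. For example, on the class of all
$k_0$-wise independent distributions, feature regression needs $(1-o(1))2^s$
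outputs, whereas~\eqref{eq:surrogate} needs $2s+1$.

\section{Conclusion}

An exponential lower bound for exact Jaccard calibration survives three-wise
independence. When the Bayes score is bounded away from zero, one more order of
independence brings the dimension down to $\Theta(s)$. This reduction requires
a surrogate that does more than estimate a fixed vector of means.

For $0<\kappa\le1/10$, the threshold is therefore exactly four. With no
condition on the score, our results place the threshold for linear dimension
between $4$ and $k_0$, and we have not determined its value. We also leave open
the behavior of three-wise independent distributions with Bayes score close to
one, and whether linear dimension is compatible with efficient evaluation and a
polynomial constant in the regret transfer.

\appendix

\section{Proof of the antipodal lower bound}\label{app:antipodal}

\begin{proof}[Proof of Lemma~\ref{lem:antipodal}]
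Let $R_z(u)=\E_{p_z}\psi_A(u)$. The supports agree and $\psi_A\ge0$. Hence
$\lambda^{-1}R_z\le R_{z'}\le\lambda R_z$ on all of $\mathcal C$, with
$\lambda\to1$ as $z'\to z$. In particular, $\inf R_z$ is continuous in $z$.

Combined with calibration at $p_z$ and $p_{-z}$, this comparison gives an
$\eta_z>0$ and a neighborhood of $z$ with the following property. For $z'$ in
the neighborhood and either sign, $r_\psi(p_{\pm z'},u)<\eta_z$ implies
$\pred(u)\in\opt(p_{\pm z})$. These two optimal sets are disjoint. By
compactness, there is a single $\eta>0$ such that, for every $z$, no $u$ has
regret below $\eta$ under both $p_z$ and $p_{-z}$.

For each $z$, choose $u_z$ with $r_\psi(p_z,u_z)<\eta$. The same point has
regret below $\eta$ throughout a neighborhood of $z$. Combine finitely many of
these points using a partition of unity subordinate to their neighborhoods. By
convexity, the result is a continuous map $f$ from the sphere to $\mathcal C$
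with $r_\psi(p_z,f(z))<\eta$ for all $z$. Hence $f(z)\ne f(-z)$ for all $z$. The
Borsuk--Ulam theorem states that no such continuous map into $\R^d$ exists when
$d<n$.
\end{proof}

\section{Proofs for the ranking results}

\subsection{Proofs of Lemmas~\ref{lem:gains} and~\ref{lem:two}}
\label{app:identities}

\begin{proof}[Proof of Lemma~\ref{lem:gains}]
The pair $(I,Z)$ lies in the convex set $[0,c]\times[c,\infty)$. On this set,
all partial derivatives of order $r\le4$ of $1/(Z+1)$ and of $I/(Z(Z+1))$ are
$O(c^{-r-1})$.

Under pairwise independence, $I$ and $Z$ have variance at most $Hc$. Replacing
them by their means therefore changes~\eqref{eq:gain} by $O_H(c^{-3/2})$. Since
$|\E Z-\mu(C)|\le1$ and $c\le\mu(C)\le(H+1)c$, the second formula
in~\eqref{eq:first-order} follows. The first follows in the same way, because
the ratio $I/U$, with $U=|A\cup C|\ge c$, has gradient $O(1/c)$.

Under four-wise independence, replace the two functions by their cubic Taylor
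polynomials at $(\E I,\E Z)$. The integrand of~\eqref{eq:gain} becomes a
polynomial of degree at most four in the labels, so it has the same mean under
$p$ and $\pi_m$. The remainder is
\[
  O(c^{-5})\bigl((I-\E I)^4+(Z-\E Z)^4\bigr).
\]
Under both distributions, each fourth central moment is at most $3(Hc)^2+Hc$.
The expected remainder is thus $O_H(c^{-3})$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:two}]
Put $I=|A\cap C|$, $\zeta_1=1/(Y+2)$, $\zeta_2=1/((Y+1)(Y+2))$, and
$\zeta_3=h(Y)$. Then $1/(Y+1)=\zeta_1+\zeta_2$ and
$1/Y=\zeta_1+2\zeta_2+2\zeta_3$. Whenever $A_j$, $A_l$, and $(I,Y)$ are
independent, averaging over $A_j$ and $A_l$ gives
\begin{equation}\label{eq:four-scores}
\begin{aligned}
  \E[\Jac(A,C+j+l)\mid I,Y]&=(I+m_j+m_l)\zeta_1,\\
  \E[\Jac(A,C+j)\mid I,Y]&=(I+m_j)(\zeta_1+q_l\zeta_2),\\
  \E[\Jac(A,C)\mid I,Y]&=I\bigl(\zeta_1+(q_j+q_l)\zeta_2+2q_jq_l\zeta_3\bigr),
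\end{aligned}
\end{equation}
and symmetrically for $C+l$. Under $\pi_m$, the variables $I$ and $Y$ are also
independent, so taking means replaces $I$ by $M$ and $\zeta_a$ by $z_a$.
Subtraction yields~\eqref{eq:D},~\eqref{eq:swap}, and
\[
  g_j(C+l)=m_jz_1-q_j(M+m_l)z_2.
\]
Next, $z_2=\E[Yh(Y)]$ and $z_1-z_2=\E[Y^2h(Y)]$. Therefore
\[
  (z_1-z_2)z_3-z_2^2=\tfrac12\E[h(Y)h(Y')(Y-Y')^2],
\]
and division by $z_1z_2$ gives~\eqref{eq:variance}. Finally, substitution shows
that the left side of~\eqref{eq:curvature} equals
$q_jq_lz_2\bigl(2M(y-x)-(m_j+m_l)x\bigr)$. Now use $y-x\ge xy$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:window}}\label{app:window}

We first record a bound for any pairwise independent $p$. Let
$\Lambda=\E|A|>0$. Chebyshev's inequality gives
$\Pr(|A|<\Lambda/2)\le4/\Lambda$, and outside this event
$\Jac(A,B)\le2|B|/\Lambda$. Thus
\begin{equation}\label{eq:size}
  \nu(p)\,\E|A|\le4+2|B|\qquad\text{for }B\in\opt(p).
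\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:window}]
Write $b=|B|$, $\mu=\mu(B)$, $\nu=\nu(p)$, $\pi=\pi_{m(p)}$, and
$W=W(B,m(p))$. Suppose for a contradiction that $|W|\to\infty$ along a sequence
of examples. We may assume $b\ge1$, so $\E|A|\le6b/\kappa$
by~\eqref{eq:size}.

\paragraph{Step 1: the report is large.}
We claim that $m_i\ge\kappa^2/2$ for all $i\in B$. If $b=1$, this follows from
$\nu\le m_i$. Otherwise apply~\eqref{eq:gain} with $C=B-i$. Here
$Z+1=|A\cup B|\ge b$, and on the event $A_i=0$ we have
$I/(Z(Z+1))\ge\Jac(A,B)^2/b$. Hence
\[
  0\le b\,g_i^p(B-i)\le m_i-\E\bigl[(1-A_i)\Jac(A,B)^2\bigr]\le2m_i-\kappa^2.
\]
It follows that every label of $W$ has marginal at least $\kappa^2/2$. Thus
$|W|\le12b/\kappa^3$, and $b\to\infty$.

We have $b\le\mu\le(1+6/\kappa)b$. Lemma~\ref{lem:gains} supplies a constant
$\Gamma=\Gamma(\kappa)$ with
\begin{equation}\label{eq:compare}
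  |g^p_j(C)-g_j(C)|\le\Gamma\mu^{-3}
  \qquad\text{whenever }|C|\ge b/2\text{ and }j\notin C.
\end{equation}
Fix an integer $n$ such that $\binom n2\kappa^2/5>n(2\Gamma+3)$. Uniformly over
sets $C$ with $|C\triangle B|\le n$ and over $j,l\notin C$,
\begin{equation}\label{eq:asymptotics}
  M(C)=(\nu+o(1))\mu,\qquad z_a=(1+o(1))\mu^{-a}\quad(a=1,2,3).
\end{equation}
The first relation follows from~\eqref{eq:first-order}. The second holds
because $\mu/Y$ is bounded and tends to one in probability.

\paragraph{Step 2: labels in inversions have small gains.}
Let $(i,j)$ be an inversion and put $C=B-i$. Optimality
and~\eqref{eq:compare} give $g_i(C)\ge-\Gamma\mu^{-3}$ and
$g_j(B)\le\Gamma\mu^{-3}$. Since $m_i\le m_j$, identity~\eqref{eq:swap} gives
$g_j(C)\ge g_i(C)$ and $g_i(C+j)\le g_j(B)$. By~\eqref{eq:curvature}
and~\eqref{eq:asymptotics}, eventually
\[
  D_{ji}(C)\ge-2xz_2-2x\Gamma\mu^{-3}\ge-3\mu^{-3}.
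\]
Consequently,
\[
  \Gamma\mu^{-3}\ge g_j(B)=g_j(C)+D_{ji}(C)
  \ge g_i(C)-3\mu^{-3}\ge-(\Gamma+3)\mu^{-3}.
\]
This bounds both $g_j(B)$ and $g_i(B-i)$ on both sides, so
\begin{equation}\label{eq:cheap}
  |J_\pi(B\triangle\{l\})-J_\pi(B)|\le(\Gamma+3)\mu^{-3}
  \qquad\text{for all }l\in W.
\end{equation}
Applying~\eqref{eq:first-order} to $\pi$ now gives $m_l=\nu q_l+o(1)$, that is,
$m_l=\nu/(1+\nu)+o(1)$, uniformly over $l\in W$.

\paragraph{Step 3: these labels reinforce each other.}
Eventually $|W|\ge2n$. Choose $T\subseteq W$ of size $n$ that is either
contained in $B$ or disjoint from it, and consider the cube
$\{B\triangle T':T'\subseteq T\}$. Each of its two-dimensional faces has the
form $\{C,C+j,C+l,C+j+l\}$ with $j,l\in T$. On every such face,
\eqref{eq:D} gives
\[
  \mu^2D_{jl}(C)=2\nu q_jq_l-m_jq_l-m_lq_j+o(1)=o(1).
\]
The gain along any edge of the cube differs from the gain along the parallel
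edge at $B$ by at most $n$ terms of the form $\pm D_{jl}(C)$.
By~\eqref{eq:cheap}, all edge gains are therefore $o(\mu^{-2})$. Inserting this
into~\eqref{eq:curvature} shows that eventually, on every face,
\[
  \mu^3D_{jl}(C)\ge q_jq_l(2\nu-m_j-m_l)-o(1)
  =\frac{2\nu^2}{(1+\nu)^3}-o(1)\ge\frac{\kappa^2}5.
\]

\paragraph{Step 4: a better report.}
Flip the labels of $T$ one at a time. By telescoping,
$J_\pi(B\triangle T)-J_\pi(B)$ is the sum of the $n$ single-flip changes at $B$
and of $\binom n2$ terms $D_{jl}(C)$. The latter all enter with a plus sign,
because the flips are all additions or all removals. Use~\eqref{eq:cheap}, and
apply~\eqref{eq:compare} to each of the $n$ steps. This gives
\[
  \mu^3\bigl(J_p(B\triangle T)-J_p(B)\bigr)
  \ge\binom n2\frac{\kappa^2}5-n(\Gamma+3)-n\Gamma>0,
\]
contradicting the optimality of $B$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ranking}}\label{app:ranking}

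\begin{lemma}[Reciprocal moments]\label{lem:reciprocal}
For every $\eps>0$ there is an integer $k(\eps)$ with the following property.
Let $N$ be a sum of $k(\eps)$-wise independent indicators, and let $N^*$ be the
sum of independent indicators with the same means. For $c\ge1$,
$\mu=c+\E N$, and $\sigma^2=\Var N$,
\[
  \left|\E\frac1{c+N}-\E\frac1{c+N^*}\right|\le\eps\sigma^2\mu^{-5}.
\]
\end{lemma}

\begin{proof}
Take $k(\eps)\ge10$. The Taylor polynomial of degree nine of $1/t$ at $\mu$ has
remainder $(1-t/\mu)^{10}/t$. For both sums, the tenth central moment is
$O(\sigma^2+\sigma^{10})=O(\sigma^2\mu^4)$. Since $t=c+N\ge1$, the difference in
the lemma is $O(\sigma^2\mu^{-6})$. This proves the claim when $\mu$ exceeds
some $\mu_0=\mu_0(\eps)$.

Suppose $\mu\le\mu_0$. At most $2\mu_0$ indicators have mean above $1/2$.
Condition on these. If $k(\eps)\ge2\mu_0+r$, their law is the same in both
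models, and the other indicators remain $r$-wise independent with unchanged
means. The sum $N'$ of the other indicators has mean at most
$\min(\mu_0,2\sigma^2)$.

For $c'\ge1$, the $r$th forward differences of $t\mapsto1/(c'+t)$ on the
nonnegative integers have absolute value at most one. The Newton interpolation
polynomial at $0,\ldots,r-1$ therefore has error at most $\binom tr$ at each
integer $t\ge0$. This polynomial has the same mean in both models, and in both
\[
  \E\binom{N'}r\le\frac{(\E N')^r}{r!}\le\frac{2\sigma^2\mu_0^{r-1}}{r!}.
\]
It remains to choose $r$ with $4\mu_0^{r-1}/r!\le\eps\mu_0^{-5}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ranking}]
Let $k_0=k(\eps)+3$ for a sufficiently small absolute constant $\eps$. All
implied constants below are absolute and independent of $\eps$. Suppose that
$(i,j)$ is an inversion of $B\in\opt(p)$. By~\eqref{eq:sure}, $0<m_i\le m_j$.
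Put
\[
  C=B-i,\quad M=M(C),\quad q=q_j<1,\quad N=|A\setminus(B+j)|,\quad
  \sigma^2=\Var N,\quad \mu=|B|+\E N.
\]
Use the notation~\eqref{eq:z} with $l=i$, so that $Y=|C|+N$. If
$C=\varnothing$, only $z_1$, $z_2$, and $x$ are used.

\paragraph{Step 1: passing to the product distribution.}
Consider the two expectations in~\eqref{eq:gain} for $g_j^p(B)$ and, when
$C\ne\varnothing$, those for $g_i^p(C)$. Expand $I$ as a sum of indicators. In
each term, condition on $A_i$, $A_j$, and at most one label of $C$. None of
these labels occurs in $N$, whose summands remain $k(\eps)$-wise independent.

Each expectation becomes a nonnegative combination of conditional means of
\[
  \frac1{c+N}\qquad\text{or}\qquad\frac1{c+N}-\frac1{c+1+N},
  \qquad\text{where }\max(1,|B|-1)\le c\le|B|+1.
\]
The coefficients depend only on the marginals. By Jensen's inequality, these
means are $\Omega(\mu^{-2})$ under $\pi_m$. Lemma~\ref{lem:reciprocal}
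therefore shows that each expectation agrees with its value under $\pi_m$ up to
relative error $O(\eps\sigma^2\mu^{-3})$.

The inequalities $g_j^p(B)\le0$ and $g_i^p(C)\ge0$, together with $m_i\le m_j$
and $q\le q_i$, now give
\begin{align}
  m_j&\le\lambda q(M+m_j)x,\label{eq:no-add}\\
  qMx(1+2qy)&\le\lambda m_j(1+qx)\qquad(C\ne\varnothing),\label{eq:no-remove}
\end{align}
for some $\lambda\in[1,2]$ with $\lambda-1=O(\eps\sigma^2\mu^{-3})$.

\paragraph{Step 2: the case $C=\varnothing$.}
Here~\eqref{eq:no-add} gives $\lambda x>1$. On the other hand, under $\pi_m$,
\[
  1-x\ge z_1-z_2=\E\frac N{(N+1)(N+2)}
  \ge\frac{\E N}{(\mu+1)(\mu+2)}\ge\frac{\sigma^2}{6\mu^2}.
\]
The middle inequality is trivial if $\E N=0$. Otherwise it is Jensen's
inequality for the size-biased law of $N$, whose mean is at most $\E N+1=\mu$.
For small $\eps$, we obtain $\lambda x\le1$, a contradiction.

\paragraph{Step 3: the case $C\ne\varnothing$.}
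Substituting~\eqref{eq:no-remove} into~\eqref{eq:no-add} gives
$1+2qy\le\lambda^2(1+2qx+2q^2xy)$. Since $x\le1/(|C|+1)$,
inequality~\eqref{eq:no-add} also gives $m_j\le2q$, so $q\ge1/3$. Using $q<1$,
$0<x,y\le1$, and~\eqref{eq:variance}, we obtain
\begin{equation}\label{eq:slack}
  \tfrac23(y-x-xy)<2q(y-x-qxy)\le5(\lambda^2-1)=O(\eps\sigma^2\mu^{-3}).
\end{equation}
This is already impossible if $\sigma=0$.

If $\sigma>0$, weight the law of $(Y,Y')$ by $(Y-Y')^2/(2\sigma^2)$. The
weighted mean of $Y+Y'$ is $2\E Y+\E(Y-\E Y)^3/\sigma^2\le2\E Y+1$. Because
$h(Y)h(Y')\ge(Y+Y'+2)^{-6}$, Jensen's inequality gives
\[
  \tfrac12\E[h(Y)h(Y')(Y-Y')^2]\ge\sigma^2(2\E Y+3)^{-6}.
\]
Under $\pi_m$ we also have $\E t^Y\le e^{-(1-t)\E Y}$ for $0\le t\le1$. Hence
\[
  z_1=\int_0^1t\,\E t^Y\,dt\le\frac1{\E Y},\qquad
  z_2=\int_0^1(1-t)\,\E t^Y\,dt\le\frac1{(\E Y)^2}.
\]
Since $\E Y=\mu-1\ge\mu/2$, identity~\eqref{eq:variance} yields
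$y-x-xy=\Omega(\sigma^2\mu^{-3})$. This contradicts~\eqref{eq:slack} when
$\eps$ is small enough.
\end{proof}

\section{Proof of the exponential lower bound}\label{app:three}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
Let $n=\lfloor s/63\rfloor$. Choose disjoint sets $K$, $O$, and $R$ of sizes
$2n$, $n$, and $60n$: the core, optional, and background labels. Any remaining
labels are always absent.

\paragraph{Step 1: the distribution.}
Put $\gamma=2/(75n^2)$ and $a=1/(20n)-\gamma/2$. Draw $(\alpha,\beta)$ from the
following table, with all remaining mass at $(0,0)$:
\[
\begin{array}{c|ccccc}
  (\alpha,\beta)&\pm(1,1)&\pm(\frac12,-1)&\pm(0,1)&(1,0)&(-\frac12,0)\\[2pt]
  \hline
  \text{mass of each point}&a&2a&\frac1{4n}-3a&\gamma&2\gamma
\end{array}
\]
Given $(\alpha,\beta)$, choose $A\cap K$ and $A\cap R$ independently and
uniformly subject to
\[
  |A\cap K|=n(1+\beta),\qquad |A\cap R|=6n(1+\alpha).
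\]
Include each optional label independently with probability $\theta$, and write
$q=1-\theta$. Call the resulting distribution $p$.

The variables $\alpha$, $\beta$, $\alpha\beta$, $\alpha^2\beta$,
$\alpha\beta^2$, and $\beta^3$ all have mean zero, and
\[
  \E\beta^2=\frac1{2n},\qquad
  \E\alpha^2=3a+\frac{3\gamma}2=\frac3{20n},\qquad
  \E\alpha^3=\frac{3\gamma}4=\frac1{50n^2}.
\]
Thus the two counts have the same joint moments up to order three as
independent $\operatorname{Bin}(2n,1/2)$ and $\operatorname{Bin}(60n,1/10)$
variables. The probability that $e$ given core labels and $f$ given background
labels are all present is
\[
  \E\left[\binom{|A\cap K|}e\binom{|A\cap R|}f\right]
  \Big/\left[\binom{2n}e\binom{60n}f\right].
\]
For $e+f\le3$, this equals $2^{-e}10^{-f}$. Hence $p$ is three-wise
independent.

\paragraph{Step 2: the optional marginal.}
Let $F(t)=J_p(K\cup T)$, where $T\subseteq O$ has size $t$. By symmetry this
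does not depend on $T$. Let $\delta(t)=F(t+1)-F(t)$ and
$t_0=\lfloor n/2\rfloor$. For $C=K\cup T$, we have $M(C)=n+\theta t$ and
$\mu(C)=(8+\theta)n+qt$. Therefore
\[
  \theta\mu(C)-qM(C)=n\bigl(\theta(8+\theta)-q\bigr).
\]
The right side changes sign at $\theta_0=(\sqrt{85}-9)/2\in(0.1,0.11)$.
By~\eqref{eq:first-order} and the intermediate value theorem, for large $n$ we
can choose $\theta=\theta_0+o(1)$ so that $\delta(t_0)=0$. Fix this choice, and
put
\[
  \nu_0=\frac{\theta_0}{1-\theta_0}=\frac1{8+\theta_0}>0.12.
\]

\paragraph{Step 3: optimal reports lie between $K$ and $K\cup O$.}
Let $B\in\opt(p)$. We have $\nu(p)\ge F(0)=\nu_0+o(1)$, so $|B|=\Omega(n)$
by~\eqref{eq:size}. Moreover,
\[
  M(B)-\nu_0\mu(B)=\sum_{i\in B}(m_i-\nu_0q_i)-\nu_0\E|A|.
\]
The summand $m_i-\nu_0q_i$ is a positive constant on $K$, is $o(1)$ on $O$, and
is negative and bounded away from zero elsewhere. The displayed quantity is
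thus at most $M(K)-\nu_0\mu(K)+o(n)=o(n)$.

The first formula of~\eqref{eq:first-order} now gives
$M(B)/\mu(B)=\nu_0+o(1)$. By the second formula, adding a missing core label
strictly improves $B$, and so does removing a label outside $K\cup O$. Hence
$K\subseteq B\subseteq K\cup O$ for large $n$.

\paragraph{Step 4: the middle layers are optimal.}
Let $0\le t\le n-2$. Take $C=K\cup T$ with $|T|=t$, and distinct
$j,l\in O\setminus T$. Put $I=|A\cap C|$, $Y=|C|+|A\setminus(C+j+l)|$, and
$\bar Y=\E Y$. The formulas~\eqref{eq:four-scores} apply and give
\[
  \delta(t+1)=\E[\theta\zeta_1-q(I+\theta)\zeta_2],\qquad
  \delta(t+1)-\delta(t)=2q\,\E[qI\zeta_3-\theta\zeta_2].
\]
Using $\zeta_1=(Y+1)\zeta_2$ and $\zeta_2=Yh(Y)$, we obtain the exact identity
\begin{equation}\label{eq:xi}
\begin{aligned}
  \Xi_t&:=\frac{n^2\bar Y}{2q\theta}
     \left[\Bigl(1+\frac{2q}{\bar Y}\Bigr)\delta(t+1)-\delta(t)\right]\\
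  &\phantom{:}=\frac{n^2}\theta\E\bigl[(Y-\bar Y)(\theta Y-qI)h(Y)\bigr]
     +n^2\theta\,\E\zeta_2.
\end{aligned}
\end{equation}
We show that $\Xi_t<0$. All error terms below are uniform in $t$.

Write $\bar Y=(r+6)n$, where $r=(2n+t+\theta(n-t-2))/n\in[2,3]$. Then
$Y=\bar Y+6n\alpha+X$, where $X$ is a centered
$\operatorname{Bin}(n-t-2,\theta)$ variable independent of $(\alpha,\beta)$.
Also,
\[
  \E[\theta Y-qI\mid\alpha,\beta,X]=\theta(6n\alpha+X)-qn\beta+e_n,
\]
where $e_n=n(\theta(8+\theta)-q)-2\theta^2=o(n)$. Since $Y\ge2n$ always, we have
$h(Y)=h(\bar Y+6n\alpha)+O(|X|n^{-4})$. Finally, $\E X=0$, $\E X^2\le\theta n$,
and $\E|X|^3=O(n^{3/2})$.

It follows that the point $(\alpha,\beta)=(0,0)$ contributes at most
$\theta/(r+6)^3+o(1)$ to the first term of~\eqref{eq:xi}. The second term is
$\theta/(r+6)^2+o(1)$. For large $n$, the sum of these two quantities is less
than $1/500$.

Every other point has mass $O(1/n)$. As $q/\theta=8+\theta+o(1)$, its
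contribution to the first term is
\[
  n\Pr(\alpha,\beta)\,
  \frac{6\alpha\bigl(6\alpha-(8+\theta)\beta\bigr)}{(r+6+6\alpha)^3}+o(1).
\]
Only $\pm(1,1)$ and $\pm(\frac12,-1)$ contribute more than $o(1)$. Up to $o(1)$,
their total is
\begin{align*}
  &\frac3{10}\left[
    -(2+\theta)\Bigl(\frac1{r^3}+\frac1{(r+12)^3}\Bigr)
    +(11+\theta)\Bigl(\frac1{(r+3)^3}+\frac1{(r+9)^3}\Bigr)\right]\\
  &\qquad\le\frac3{10r^3}
    \left[-2.1+11.11\Bigl(\frac18+\frac1{64}\Bigr)\right]
  <-\frac1{180}.
\end{align*}
Here we used $r\le3$ and $0.1<\theta<0.11$. Hence $\Xi_t<0$ for all $t$ when $n$
is large.

Since $\delta(t_0)=0$, induction in both directions gives $\delta(t)>0$ for
$t<t_0$ and $\delta(t)<0$ for $t>t_0$. Together with Step~3, this proves
\[
  \opt(p)=\{K\cup T:T\subseteq O,\ |T|\in\{t_0,t_0+1\}\}.
\]

\paragraph{Step 5: the rank of the ties.}
Because $(\alpha,\beta)=(-1,-1)$ has positive mass, every subset of $O$ is in
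the support of $p$. For $A,T\subseteq O$ of size $t_0$,
\[
  \Jac(A,K\cup T)=\sum_{e\ge1}\Bigl(\frac{|A\cap T|}{2n+2t_0}\Bigr)^e
  =\sum_{e=1}^{t_0}c_e\binom{|A\cap T|}e,
\]
where all $c_e$ are positive, by the expansion of powers in falling factorials.
The matrix with entries $\binom{|A\cap T|}e$ is the Gram matrix of the
indicators of $e$-element subsets, and it is the identity when $e=t_0$. The
displayed matrix is therefore positive definite. Restricted to the support of
$p$, the differences $S_B-S_{B'}$ with $B,B'\in\opt(p)$ thus span at least
$\binom n{t_0}-1$ dimensions.

\paragraph{Step 6: perturbations within the class.}
Let $V$ be the space of vectors supported on $\operatorname{supp}(p)$ that are
orthogonal to every polynomial of degree at most three. Its codimension in
$\R^{\operatorname{supp}(p)}$ is at most $\sum_{j\le3}\binom sj$. By Step~5, it
has a subspace $V'$ with
\[
  \dim V'\ge\binom n{t_0}-1-\sum_{j\le3}\binom sj
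\]
in which no nonzero vector is orthogonal to all of these differences.

For unit vectors $z\in V'$, put $p_z=p+\eps z$. If $\eps>0$ is small, every
$p_z$ belongs to $\cP_{3,1/10}$, has the same support as $p$, and satisfies
$\opt(p_z)\subseteq\opt(p)$. If $B$ were optimal for both $p_z$ and $p_{-z}$,
then $\pm z^\top(S_B-S_{B'})\ge0$ for every $B'\in\opt(p)$, contrary to the
choice of $V'$. Lemma~\ref{lem:antipodal} gives $d_3(s,1/10)\ge\dim V'$. Since
$\binom n{t_0}\ge2^n/(n+1)$, this is at least $2^{s/64}$ for large $s$.
\end{proof}

\section{Proofs for the surrogate results}

\subsection{Proof of Proposition~\ref{prop:list}}\label{app:list}

\begin{proof}
For each $B$, the compact set $\{m(p):p\in\cP,\ B\in\opt(p)\}$ lies in the open
set $\{u:B\in\cL(u)\}$. Hence there are $\delta>0$ and smooth compactly
supported functions $\chi_B:\R^s\to[0,1]$ such that $\chi_B$ vanishes outside
the open set and equals one within distance $\delta$ of the compact set.

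Choose vectors $e_B\in\R^\ell$ such that any $\ell$ or fewer are linearly
independent. Define $G_A$ and $\psi_A$ by~\eqref{eq:surrogate}. Let $\rho$ bound
$\|G_A(u)\|$, and let $\rho'$ bound the second derivatives of $G_A$ in unit
directions, uniformly in $A$ and $u$. The domain is
$\mathcal C=\R^s\times\{v\in\R^\ell:\|v\|\le\rho\}$. Choose $\eps>0$ with
$2\eps\rho\rho'\le1$ and $\eps\rho^2\le\delta^2/2$.

\paragraph{Convexity.}
On $\mathcal C$, the second derivative of $\psi_A$ in the direction
$(\xi,\omega)$ is
\[
  2\|\xi\|^2+2\eps\|\omega-G_A'(u)\xi\|^2
  -2\eps\langle v-G_A(u),G_A''(u)[\xi,\xi]\rangle
  \ge(2-4\eps\rho\rho')\|\xi\|^2\ge0.
\]

\paragraph{The link.}
Given $(u,v)$, let $(a_B)_{B\in\cL(u)}$ minimize
$\|v-\sum_{B\in\cL(u)}a_Be_B\|$. Output a report $\widehat B\in\cL(u)$ with the
largest coefficient, breaking ties by a fixed rule. For $p\in\cP$, put
\[
  G_p(u)=\E_pG_A(u)=\sum_{B\in\cL(u)}\chi_B(u)J_p(B)\,e_B.
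\]
There are finitely many possible lists, and the vectors on each are linearly
independent. So there is a constant $c_1$ with
\begin{equation}\label{eq:coefficients}
  |a_B-\chi_B(u)J_p(B)|\le c_1\|v-G_p(u)\|
  \qquad\text{for all }B\in\cL(u).
\end{equation}

\paragraph{The regret bound.}
Up to an additive term depending only on $p$, the surrogate risk is
\[
  \|u-m(p)\|^2+\eps\|v-G_p(u)\|^2+\eps\,\E_p\|G_A(u)-G_p(u)\|^2.
\]
The last term lies in $[0,\eps\rho^2]$. Let $r=r_\psi(p,(u,v))$. Comparison with
the feasible points $(u,G_p(u))$ and $(m(p),G_p(m(p)))$ gives
\[
  \eps\|v-G_p(u)\|^2\le r,\qquad \|u-m(p)\|^2\le r+\eps\rho^2.
\]
If $r<\delta^2/2$, then $\|u-m(p)\|<\delta$. Any $B^\star\in\opt(p)$ then has
$\chi_{B^\star}(u)=1$ and belongs to $\cL(u)$. Since
$a_{\widehat B}\ge a_{B^\star}$, inequality~\eqref{eq:coefficients} yields
\[
  J_p(\widehat B)\ge\chi_{\widehat B}(u)J_p(\widehat B)
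  \ge\nu(p)-2c_1\sqrt{r/\eps}.
\]
If $r\ge\delta^2/2$, use the fact that the Jaccard regret is at most one.
Thus~\eqref{eq:transfer} holds with $c=\max(2c_1/\sqrt\eps,\sqrt2/\delta)$.
Calibration follows because there are finitely many reports.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:linear}}\label{app:linear}

\begin{proof}
For an integer $w\ge0$, let $\cL(u)=\{B:|W(B,u)|\le w\}$. This list contains
$\varnothing$. A pair that is not an inversion at $u$ is not an inversion at
nearby points, so each set $\{u:B\in\cL(u)\}$ is open.

To count the list, fix an ordering of the labels by nonincreasing $u_i$. If $B$
is not an initial segment, consider the interval from the first label outside
$B$ to the last label in $B$. Every label of this interval belongs to $W(B,u)$.
Each $B\in\cL(u)$ is therefore the union of an initial segment and a subset of
the next $w$ labels, which gives $|\cL(u)|\le2^w(s+1)$. The upper bounds follow
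from Proposition~\ref{prop:list}, using Theorem~\ref{thm:window} with
$w=w_\kappa$ and Theorem~\ref{thm:ranking} with $w=0$.

For the lower bounds, let $0\le\kappa<1$ and $n=\lfloor(1-\kappa)s\rfloor$. We
may assume $n\ge1$. Consider product distributions whose last $s-n$ marginals
equal one. They belong to $\cP_{k,\kappa}$, because the report $[s]$ scores at
least $\kappa$.

The condition $B\in\opt(\pi_m)$ is closed in $m$. By~\eqref{eq:sure} and
compactness, there is therefore an $\eps\in(0,1/2)$ such that every optimal
report omits $i$ when $m_i=\eps$ and contains $i$ when $m_i=1-\eps$. For a unit
vector $z\in\R^n$, let $p_z$ have marginals
\[
  m_i=\frac12+\Bigl(\frac12-\eps\Bigr)\frac{z_i}{\|z\|_\infty}
  \qquad(i\le n).
\]
These distributions have a common support. Some label has marginal $\eps$ under
one of $p_z,p_{-z}$ and marginal $1-\eps$ under the other, so their optimal sets
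are disjoint. Lemma~\ref{lem:antipodal} gives $d_k(s,\kappa)\ge n$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:features}}\label{app:features}

\begin{proof}
Fix $B$ and $j\notin B$. Consider the product distribution with marginals
$1-\eps$ on $B$, $\theta\in[1/4,3/4]$ at $j$, and $\eps$ elsewhere. At $\eps=0$,
only $B$ and $B+j$ can be optimal, by~\eqref{eq:sure}. Their scores are
\[
  1-\frac\theta{|B|+1}\qquad\text{and}\qquad1-\frac{1-\theta}{|B|+1},
\]
and the larger is at least $1/2$. By continuity, for small $\eps>0$ some
$\theta$ gives a product distribution $\pi$ of full support with
$\nu(\pi)>\kappa$ and $\opt(\pi)=\{B,B+j\}$.

Let $V\subseteq\R^{\cY}$ be the orthogonal complement of the coordinates of
$\Phi$ and the polynomials of degree at most $k$. For $v\in V$ and small $t>0$,
the distributions $\pi\pm tv$ lie in $\cP_{k,\kappa}$ and have the same feature
mean. They must therefore share an optimal report, which is $B$ or $B+j$. This
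forces $v^\top(S_{B+j}-S_B)=0$.

As $B$ and $j$ vary, these vectors span all differences of score columns, a
space of dimension $2^s-1$. Hence $2^s-d-\sum_{j\le k}\binom sj\le\dim V\le1$.
\end{proof}

\end{document}
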